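# Optimal Rounding and Minimax Rates for StablePCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** StablePCA seeks a rank-$k$ projection that maximizes the smallest variance explained across $L$ data sources. The guarantee of Wang, Liu, Lei, Bach and Guo is the sum of a statistical error, an optimization error and a data-dependent rounding loss. Without an eigengap, that loss can equal the whole optimal value. We give a randomized rounding that always loses $O(\sqrt{\rho v^*\log L/k})\le O(\rho\sqrt{\log L})$, where $\rho$ is the largest eigenvalue of any source and $v^*$ is the value of the Fantope relaxation. The previous rank-independent guarantee was $O(\rho\sqrt L)$. The new order is optimal: it is attained by the integrality gap of the relaxation, and a sufficiently small multiple of it is NP-hard to achieve. We also reduce the statistical error to its minimax order, and reduce the optimization error at the same cost per iteration. The resulting bound does not depend on the ambient dimension.

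## 1 Introduction

Data collected from several batches, hospitals or instruments often need one low-dimensional representation. Principal component analysis (PCA) of the pooled data can serve some sources well and others poorly. StablePCA (Wang et al., 2025) addresses this by choosing the rank-$k$ projection with the largest worst-case explained variance.

The problem is nonconvex. Wang et al. relax it to the Fantope, run $T$ iterations of Mirror-Prox, and keep the top $k$ eigenvectors of the result. Suppose each source has at least $n$ sub-Gaussian samples and effective rank at most $\mathbf r_{\max}$, and let $0\le t\le n-\mathbf r_{\max}$. With probability $1-2Le^{-t}$, their Theorem 3 bounds the suboptimality of the output by

$$
C\rho k\left(\sqrt{\frac{\mathbf r_{\max}+t}{n}}+\frac{\sqrt{k\log(d/k)\log L}}{T}\right)+\tau. \tag{1}
$$

Their Theorem 2 gives the same bound without $\tau$ for the relaxed problem.

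The certificate $\tau$ is the empirical loss caused by keeping $k$ eigenvectors. It is known to vanish under an eigengap condition, but in general it can have order $k\rho$. This leads to the question studied here: what accuracy can an efficient algorithm guarantee for the original StablePCA, with no eigengap?

### 1.1 Our results and contributions

Theorem 3 below improves all three terms of (1). In the table, $\mathbf r\le\mathbf r_{\max}$ and $v^*\le\rho\min(k,\mathbf r)$, and constants are omitted.

| Error | Wang et al. (2025) | This paper |
|---|---|---|
| Rounding | $\tau$, up to order $k\rho$ | $\min\{\tau_+,\sqrt{\rho v^*\log L/k}\}$ |
| Statistical | $\rho k\sqrt{(\mathbf r_{\max}+t)/n}$ | $\sqrt{v^*(k\rho\mathbf r+v^*t)/n}$ |
| Optimization | $\rho k\sqrt{k\log(d/k)\log L}/T$ | $\rho k\sqrt{\log(1+\mathbf r/k)\log L}/T$ |

The contributions are as follows.

1. We round any Fantope matrix to a projection of rank exactly $k$, with loss $O(\sqrt{\rho v^*\log L/k})$ (Theorem 2). When $v^*\asymp k\rho$, the relative loss is $O(\sqrt{\log L}/k)$.
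2. We prove a matching integrality gap (Theorem 4) and matching NP-hardness (Theorem 5). In particular, the worst-case gap of the relaxation has order $\rho\min\{k,\sqrt{\log L}\}$.
3. We sharpen the convergence bound for the relaxed problem and show that its statistical term is minimax optimal (Theorems 1, 3 and 6).

### 1.2 Related literature

**Multi-source PCA.** Samadi et al. (2018) introduced a regret formulation, and Tantipongpipat et al. (2019) studied the max-min variance objective considered here. Fries et al. (2026) prove consistency for several worst-case objectives. Xu et al. (2026) obtain subspace estimation rates for a regularized regret objective under eigengap conditions.

**Rounding the relaxation.** The closest earlier work is Tantipongpipat et al. (2019). Their extreme-point methods lose at most $v^*\sqrt{2L}/k$ (Corollary 1.5) or $\rho(\sqrt{2L}+1)$ (a consequence of Theorem 1.9), and are exact for $L=2$. Our bound improves the worst-case dependence on $L$ exponentially. It improves on their first bound whenever $L/\log L\gg k\rho/v^*$. Dependent rounding of the eigenvalues (Srinivasan, 2001) gives $O(\sqrt{\rho v^*\log L})$, which is larger than our bound by $\sqrt k$. Gaussian rank reduction (So et al., 2008) does not preserve the constraint $M\preceq I$.

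Our rounding combines two known ideas. One is rounding a binary digit at a time (Lovász et al., 1986). The other is comparing a uniform subspace with a Gaussian matrix (see Tropp, 2012).

**Hardness.** Exact optimization is NP-hard for $k=1$ (Tantipongpipat et al., 2019). The min-max reconstruction error is NP-hard to approximate within any constant factor (Song et al., 2024). Our reduction is modeled on the tight hardness of discrepancy due to Charikar et al. (2011). Anticommuting matrices were used earlier in a hardness proof by Briët et al. (2017).

**Statistical and optimization tools.** We use the covariance bound of Koltchinskii and Lounici (2017), after a regularized whitening familiar from subspace learning (Rudi et al., 2013). One of our lower bounds uses the spiked model, as in Vu and Lei (2013). The optimization analysis follows Nemirovski (2004), with a mirror map that interpolates between entropic and Euclidean geometry in the spirit of Ghai et al. (2020).

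### 1.3 Notations

We write $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$, $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm. The probability simplex is $\Delta^L$, and $x_+=\max(x,0)$. The constants $c,C>0$ are absolute unless a dependence is stated.

## 2 StablePCA: Definitions and a Motivating Example

Let $L\ge2$ and $1\le k<d$. Source $l$ has second-moment matrix $\Sigma^{(l)}\in\mathbb R^{d\times d}$, and $\Sigma(\omega)=\sum_l\omega_l\Sigma^{(l)}$. Let $\mathcal P^k$ be the set of rank-$k$ orthogonal projections. Its convex hull is the Fantope $\mathcal F^k=\{M:0\preceq M\preceq I,\ \operatorname{Tr}M=k\}$. Define

$$
F(M)=\min_l\langle\Sigma^{(l)},M\rangle,\qquad p^*=\max_{P\in\mathcal P^k}F(P),\qquad v^*=\max_{M\in\mathcal F^k}F(M).
$$

Thus $p^*$ is the value of the original problem and $v^*\ge p^*$ is the value of its relaxation. Put

$$
\rho=\max_l\|\Sigma^{(l)}\|,\qquad \mathbf r=\rho^{-1}\max_l\operatorname{Tr}\Sigma^{(l)}.
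$$

Then $\mathbf r\le\mathbf r_{\max}:=\max_l\operatorname{Tr}\Sigma^{(l)}/\|\Sigma^{(l)}\|$ and $v^*\le\rho\min(k,\mathbf r)$.

We observe $n_l\ge n$ i.i.d. samples from source $l$, with sample second-moment matrix $\widehat\Sigma^{(l)}$. The empirical versions of $F,\rho,\mathbf r$ are $\widehat F,\hat\rho,\hat{\mathbf r}$. If $\hat\rho=0$, any projection is empirically optimal, so the algorithm is described for $\hat\rho>0$.

The following example shows why a new rounding is needed. Let $E_1,E_2$ be complementary rank-$k$ projections in $\mathbb R^{2k}$, and take the source matrices $\rho E_1$ and $\rho E_2/2$. The Mirror-Prox averages have the form $\mu E_1+(1-\mu)E_2$ with $\mu\to1/3$. Their top eigenspace is eventually that of $E_2$, which explains no variance in the first source. Hence $\tau\to k\rho/3=p^*$.

## 3 Algorithm for Solving StablePCA

### 3.1 Mirror-Prox with a Shifted Entropy

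Set $\zeta=k/\hat{\mathbf r}$, $a=\log(1+\hat{\mathbf r}/k)$ and $b=\log L$. Let $D_2$ be the Kullback–Leibler divergence on $\Delta^L$, and on $\mathcal F^k$ let

$$
D_1(M,M')=\operatorname{Tr}\big[(M+\zeta I)\{\log(M+\zeta I)-\log(M'+\zeta I)\}\big].
$$

For $z=(M,\omega)$, define

$$
D=\frac{D_1}{ka}+\frac{D_2}{b},\qquad g(z)=\Big(-\widehat\Sigma(\omega),\ (\langle\widehat\Sigma^{(l)},M\rangle)_{l=1}^L\Big),\qquad \eta=\frac1{2k\hat\rho\sqrt{ab}}.
$$

Starting from $z^0=(kI/d,\mathbf 1/L)$, compute over $\mathcal F^k\times\Delta^L$

$$
\begin{aligned}
z^{i+1/2}&=\arg\min_z\{\eta\langle g(z^i),z\rangle+D(z,z^i)\},\\
z^{i+1}&=\arg\min_z\{\eta\langle g(z^{i+1/2}),z\rangle+D(z,z^i)\}.
\end{aligned} \tag{2}
$$

The relaxed output is $\widehat M_T=T^{-1}\sum_{i<T}M^{i+1/2}$.

The updates are explicit, as in Wang et al. (2025). The weights are updated multiplicatively. For the matrix update, diagonalize $\log(M^i+\zeta I)+\eta ka\widehat\Sigma(\omega)$, with $\omega=\omega^i$ or $\omega^{i+1/2}$. Replace each eigenvalue $\lambda$ by $\min\{1,(e^{\lambda+\nu}-\zeta)_+\}$, where $\nu$ makes the trace equal to $k$. An iteration costs $O(d^3+Ld^2)$ operations.

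### 3.2 Dyadic Rounding of Eigenspaces

The rounding removes one binary digit from all eigenvalues at each stage. It treats each eigenspace as a whole and splits it at random into two nearly equal parts.

**Procedure Round$(N,\theta)$.** The inputs are $0\preceq N\preceq I$ and $\theta>0$.

1. Let $J=\lceil\log_2d\rceil$. Obtain $N_J$ by rounding every eigenvalue of $N$ up to a multiple of $2^{-J}$.
2. For $j=J,\dots,1$, put $h=2^{-j}$. Treat independently each eigenspace $E$ of $N_j$ whose eigenvalue is an odd multiple of $h$:
   - With $m=\dim E$, set $\bar q=\min\{m,\ m/2+5h\theta/4\}$.
   - Draw $q\in\{\lfloor\bar q\rfloor,\lceil\bar q\rceil\}$ with mean $\bar q$.
   - Let $Q_E$ project onto a uniformly random $q$-dimensional subspace of $E$.

   Set $N_{j-1}=N_j+h\sum_E(2Q_E-\Pi_E)$, where $\Pi_E$ projects onto $E$.
3. Return $N_0$.

The eigenvalues of $N_j$ are multiples of $2^{-j}$ in $[0,1]$, so $N_0$ is a projection.

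The idea behind the procedure is that one split changes a source's explained variance by an amount with variance $O(h^2\rho^2)$, whatever the dimension of $E$. A stage has at most $1/(2h)$ splits, so the variances form a geometric series. The next proposition is the precise version.

**Proposition 1 (Dyadic rounding).** *For every fixed $0\preceq B\preceq I$,*

$$
\mathbb E\exp\{\theta\langle B,N-N_0\rangle\}\le1.
$$

*Moreover, $\operatorname{rank}N_0\le\operatorname{Tr}N+5\theta/4+3$ with probability at least $7/8$.*

To reach rank exactly $k$, we first shrink the input. Let $M\in\mathcal F^k$, let $0\preceq S_l\preceq\rho I$ for $1\le l\le L$, and put $\gamma=(5\theta/4+3)/k$. Repeat Round$((1-\gamma)M,\theta)$ until its output $P$ has rank at most $k$ and

$$
\langle S_l,P\rangle\ge(1-\gamma)\langle S_l,M\rangle-\frac{\rho\log(4L)}{\theta}\qquad\text{for all }l. \tag{3}
$$

Then enlarge the range of $P$ to dimension $k$, which preserves (3). If $\gamma\ge1$, every $P\in\mathcal P^k$ satisfies (3), and we return any one.

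**Algorithm 1.**

1. Compute $\widehat M_T$ by (2).
2. Round $\widehat M_T$ to $P'$ as above, using the matrices $\widehat\Sigma^{(l)}$, the bound $\hat\rho$, and $\theta$ from Theorem 2. If $\widehat F(\widehat M_T)=0$, take any $P'\in\mathcal P^k$.
3. Let $P''$ project onto the top $k$ eigenvectors of $\widehat M_T$, and put $\tau=\widehat F(\widehat M_T)-\widehat F(P'')$.
4. Return as $\widehat P_T$ whichever of $P',P''$ has the larger value of $\widehat F$.

## 4 Convergence Analysis of Algorithm 1

We bound the optimization and rounding errors first, and then add the sampling error. All proofs are in the Appendix. Running times count real arithmetic, with $O(d^3)$ operations per eigendecomposition.

**Theorem 1 (Optimization error).** *For every $T\ge1$,*

$$
\max_{M\in\mathcal F^k}\widehat F(M)-\widehat F(\widehat M_T)\le\frac{4\hat\rho k\sqrt{\log(1+\hat{\mathbf r}/k)\log L}}{T}.
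$$

**Theorem 2 (Rounding error).** *The method of Section 3.2 returns $P\in\mathcal P^k$ satisfying (3) in $O(d^3\log d+Ld^2)$ expected operations. If $v=\min_l\langle S_l,M\rangle>0$ and $\theta=\sqrt{4k\rho\log(4L)/(5v)}$, then*

$$
v-\min_l\langle S_l,P\rangle\le\sqrt{\frac{5\rho v\log(4L)}{k}}+\frac{3v}{k}\le5\sqrt{\frac{\rho v\log(4L)}{k}}.
$$

The sampling assumption is the same as in Wang et al. (2025).

**Condition 1 (Sub-Gaussian features).** A sample $X$ from source $l$ satisfies $\|\langle X,u\rangle\|_{\psi_2}\le\sigma(u^\top\Sigma^{(l)}u)^{1/2}$ for all $u\in\mathbb R^d$.

**Theorem 3 (Convergence to the relaxed and original StablePCA).** *Assume Condition 1. For $n,T\ge1$ and $t\ge0$, let*

$$
\mathcal E=\sqrt{\frac{v^*(k\rho\mathbf r+v^*t)}{n}}+\frac{\rho k\sqrt{\log(1+\mathbf r/k)\log L}}{T}.
$$

*With probability at least $1-2Le^{-t}$,*

$$
v^*-F(\widehat M_T)\le C_\sigma\mathcal E
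$$

*and*

$$
p^*-F(\widehat P_T)\le v^*-F(\widehat P_T)\le C_\sigma\mathcal E+\min\left\{\tau_+,\ 10\sqrt{\frac{\rho v^*\log(4L)}{k}}\right\}.
$$

Since $v^*\le\rho\min(k,\mathbf r)$, the statistical term is at most

$$
\rho\min(k,\mathbf r)\sqrt{\frac{\max(k,\mathbf r)+t}{n}}.
$$

This never exceeds its counterpart in (1). The optimization term is also never worse in order, because $\log(1+\mathbf r/k)\le2k\log(d/k)$. For $d\ge2k$ it is smaller by a factor of order at least $\sqrt k$. The rounding term is $O(\rho\sqrt{\min(1,\mathbf r/k)\log L})$, so its bound decreases in $k$ once $k$ exceeds the effective rank.

Keeping $P''$ as a candidate lets the algorithm benefit from an eigengap when there is one.

**Proposition 2 (Convergence under an eigengap).** *Suppose that $\omega^*\in\Delta^L$ minimizes the sum of the top $k$ eigenvalues of $\Sigma(\omega)$, and that $\delta^*=\lambda_k(\Sigma(\omega^*))-\lambda_{k+1}(\Sigma(\omega^*))>0$. On the event of Theorem 3,*

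$$
v^*-F(\widehat P_T)\le C_\sigma(1+\rho/\delta^*)\,\mathcal E.
$$

With the other parameters fixed, this rate is $n^{-1/2}+T^{-1}$. The corresponding objective bound in Theorem 7 of Wang et al. (2025) is $n^{-1/4}+T^{-1/2}$.

## 5 Tightness of the Bounds

We first show that no rounding can come closer to the relaxed value, up to a constant.

**Theorem 4 (Gap of the Fantope relaxation).** *Let $d\ge2k$.*

*(a) For all integers $1\le r\le k$ and $L\ge Ck^3$, there is an instance with $\rho\asymp1$, $v^*\asymp\mathbf r\asymp r$ and*

$$
v^*-p^*\ge c\min\left\{v^*,\sqrt{\rho v^*\log L/k}\right\}.
$$

*(b) For all $k$ and all $L\ge C$, the supremum of $(v^*-p^*)/\rho$ over instances has order $\min\{k,\sqrt{\log L}\}$.*

An algorithm might avoid the relaxation and compete with $p^*$ directly. The next result rules out an improvement in order by that route.

**Theorem 5 (Computational lower bound).** *For every $\alpha\in(0,1]$ there is $c_\alpha>0$ such that it is NP-hard to distinguish*

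$$
p^*=v^*\qquad\text{from}\qquad p^*\le v^*-c_\alpha\sqrt{\rho v^*\log L/k}.
$$

*This holds for explicitly given rational matrices with $d=2k$, $L\le k^{O(1)}$, $\rho=1$ and $v^*\asymp\mathbf r\asymp k^\alpha$.*

Thus no randomized polynomial-time algorithm improves the order of the rounding term unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The case $\alpha=1$ gives the threshold $\rho\sqrt{\log L}$.

Finally, the statistical term is optimal regardless of computation.

**Theorem 6 (Minimax lower bound).** *Fix $\rho,r>0$, $0<v\le\rho\min(k,r)$ and $d\ge3k\rho r/v$. Consider the instances that satisfy Condition 1 with $\sigma=4$ and have $\|\Sigma^{(l)}\|\le\rho$, $\operatorname{Tr}\Sigma^{(l)}\le\rho r$ and $p^*=v^*\le v$. For every estimator $\widehat M\in\mathcal F^k$ based on $n$ samples per source, one of these instances has*

$$
\mathbb E\big[v^*-F(\widehat M)\big]\ge c\min\left\{v,\sqrt{\frac{v(k\rho r+v\log L)}{n}}\right\}.
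$$

For large $T$, integrating the first bound of Theorem 3 over $t$ gives the same order.

## 6 Alternative Robust Multi-source PCA

SquaredPCA and FairPCA minimize $\max_l\{c_l-\langle\Sigma^{(l)},P\rangle\}$. Here $c_l$ is the trace of $\Sigma^{(l)}$ for SquaredPCA, and the sum of its top $k$ eigenvalues for FairPCA.

Inequality (3) controls each source separately, so these offsets do not matter. Take $\theta=\sqrt{4\log(4L)/5}$ and use $\langle\Sigma^{(l)},M\rangle\le k\rho$. Then

$$
\langle\Sigma^{(l)},P\rangle\ge\langle\Sigma^{(l)},M\rangle-\rho\big(\sqrt{5\log(4L)}+3\big)\qquad\text{for all }l.
$$

Both problems therefore admit an efficient additive $O(\rho\sqrt{\log L})$ approximation at rank exactly $k$.

## 7 Conclusions and Discussions

Algorithm 1 solves the original StablePCA with a guarantee that needs neither an eigengap nor a favorable certificate. Its statistical term is minimax optimal, and its rounding term has optimal order in the regimes of Theorems 4 and 5.

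We have not determined sharp constants, or the exact dependence on $v^*$ when $v^*\ll\rho$ or when $L$ is small relative to $k$. We also make no optimality claim for the $1/T$ term. Faster rates in the number of oracle calls are known for related matrix games (Karmarkar et al., 2026).

## Appendix A: Proofs of Main Results

One comparison is used in both the upper and the lower bounds.

**Lemma 1.** *Let $Q$ be a uniformly random rank-$q$ projection in $\mathbb R^m$. If $A$ is symmetric and $2A\prec mI$, then*

$$
\mathbb Ee^{\langle A,Q\rangle}\le\det(I-2A/m)^{-q/2}.
$$

*Proof.* The case $q=0$ is trivial. Otherwise, let $G$ be an $m\times q$ standard Gaussian matrix, and write $G=V(G^\top G)^{1/2}$. The factor $V$ is independent of $G^\top G$, and $VV^\top$ has the law of $Q$. Hence $\mathbb E[GG^\top\mid V]=mVV^\top$. By Jensen's inequality, the left side is at most $\mathbb Ee^{\langle A,GG^\top\rangle/m}$, which equals the right side. ∎

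### A.1 Proof of Proposition 1

**Step 1: a single split.** Condition on $N_j$ and fix an eigenspace $E$ of dimension $m$. Let $B_E$ be the compression of $B$ to $E$, and put $s=2h\theta$. We claim that

$$
\mathbb Ee^{-s\langle B_E,Q_E\rangle}\le e^{-s\operatorname{Tr}(B_E)/2}. \tag{4}
$$

If $\bar q=m$, then $Q_E=\Pi_E$ and (4) is clear. Otherwise $\bar q=m/2+5s/8$. Define

$$
\kappa=\tfrac12\operatorname{Tr}(B_E)\log(1+2s/m).
$$

Since $\operatorname{Tr}B_E\le m$, we have $0\le\kappa\le s$. Concavity gives $\log(1+xy)\ge y\log(1+x)$ for $x\ge0$ and $y\in[0,1]$. By Lemma 1,

$$
\mathbb E[e^{-s\langle B_E,Q_E\rangle}\mid q]\le\det(I+2sB_E/m)^{-q/2}\le e^{-\kappa q}.
$$

The variable $q$ has mean $\bar q$ and lies in an interval of length one. Hoeffding's lemma gives

$$
\mathbb Ee^{-\kappa q}\le e^{-\kappa\bar q+\kappa^2/8}\le e^{-\kappa(m+s)/2}.
$$

Finally, $\log(1+x)\ge2x/(2+x)$ implies $\kappa\ge s\operatorname{Tr}(B_E)/(m+s)$. This proves (4).

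**Step 2: all stages.** By (4) and the independence of the splits within a stage,

$$
\mathbb E\big[e^{\theta\langle B,N_j-N_{j-1}\rangle}\mid N_J,\dots,N_j\big]\le1.
$$

Iterating this inequality and using $N\preceq N_J$ proves the first assertion.

**Step 3: the rank.** We have $\operatorname{Tr}N_J\le\operatorname{Tr}N+1$. Summing over all splits,

$$
\operatorname{Tr}N_0-\operatorname{Tr}N_J=\sum2h(\bar q-m/2)+\sum2h(q-\bar q).
$$

A stage has at most $1/(2h)$ splits, one for each odd multiple of $h$ in $[0,1]$. The first sum is therefore at most $\sum_j\frac54\theta2^{-j}\le\frac54\theta$. The second is a sum of martingale differences, with variance at most $\sum_j2^{-j-1}\le\frac12$. By Chebyshev's inequality, it exceeds $2$ with probability at most $1/8$. ∎

### A.2 Proof of Theorem 1

**Step 1: the radius.** Let $M\in\mathcal F^k$ have eigenvalues $\mu_i$, and put $x_i=(\mu_i+\zeta)/(k/d+\zeta)$. Then $\log x_i\le a$ and $\sum_i\log x_i\le\sum_i(x_i-1)=0$. Hence

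$$
D_1(M,kI/d)=\sum_i(\mu_i+\zeta)\log x_i\le ka.
$$

It follows that $D(u,z^0)\le2$ for every feasible $u$.

**Step 2: the bilinear term.** For $M,M'\in\mathcal F^k$, put $K=(M+\zeta I)^{1/2}$ and $K'=(M'+\zeta I)^{1/2}$. Expand in the two eigenbases and use $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. This gives $\|K-K'\|_F^2\le D_1(M,M')$.

For $S=\widehat\Sigma^{(l)}$,

$$
\|SK\|_F^2=\langle S^2,M\rangle+\zeta\operatorname{Tr}S^2\le2k\hat\rho^2,
$$

and the same holds for $K'$. Therefore

$$
|\langle S,M-M'\rangle|=|\operatorname{Tr}[S(K+K')(K-K')]|\le2\hat\rho\sqrt{2kD_1(M,M')}.
$$

Pinsker's inequality and the arithmetic–geometric mean inequality now give

$$
\eta\,|\langle\widehat\Sigma(\omega-\omega'),M-M'\rangle|\le\frac{D_1(M,M')}{ka}+\frac{D_2(\omega,\omega')}{b}. \tag{5}
$$

**Step 3: telescoping.** Write $z,z',z''$ for $z^i,z^{i+1/2},z^{i+1}$. The optimality conditions in (2) and the three-point identity give, for every feasible $u$,

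$$
\begin{aligned}
\eta\langle g(z'),z'-u\rangle\le{}&D(u,z)-D(u,z'')\\
&+\eta\langle g(z')-g(z),z'-z''\rangle-D(z',z)-D(z'',z').
\end{aligned}
$$

Two applications of (5) show that the second line is nonpositive. For $u=(M,\omega)$,

$$
\langle g(z'),z'-u\rangle=\langle\widehat\Sigma(\omega'),M\rangle-\langle\widehat\Sigma(\omega),M'\rangle\ge\widehat F(M)-\langle\widehat\Sigma(\omega),M'\rangle.
$$

Average over the iterations and maximize over $u$. The empirical gap is at most $2/(\eta T)$, as claimed. ∎

### A.3 Proof of Theorem 2

If $\gamma\ge1$, both (3) and the first loss bound are trivial, so suppose $\gamma<1$. The input $N=(1-\gamma)M$ has trace $k-5\theta/4-3$. By Proposition 1, the rank exceeds $k$ with probability at most $1/8$. Markov's inequality with $B=S_l/\rho$ shows that each inequality in (3) fails with probability at most $1/(4L)$. An attempt therefore succeeds with probability at least $5/8$.

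We maintain an eigenbasis throughout. Splitting an eigenspace of dimension $m$ costs $O(dm^2)$, so each of the $J$ stages costs $O(d^3)$. Checking (3) costs $O(Ld^2)$.

By (3), the loss is at most

$$
\frac{5\theta v}{4k}+\frac{\rho\log(4L)}\theta+\frac{3v}k.
$$

Substituting $\theta$ gives the first bound. The second follows from $v/k\le\sqrt{\rho v/k}$ and $\sqrt5+3/\sqrt{\log8}<5$. ∎

### A.4 Proofs of Theorem 3 and Proposition 2

We use the following covariance bound (Koltchinskii and Lounici, 2017; see Vershynin, 2018, Section 9.2, for the uncentered form). Suppose $n$ i.i.d. vectors satisfy Condition 1, and their second-moment matrix has $\|S\|\le1$ and $\operatorname{Tr}S\le m$. Then, with probability at least $1-2e^{-u}$,

$$
\|\widehat S-S\|\le C_\sigma\left(\sqrt{\frac{m+u}n}+\frac{m+u}n\right). \tag{6}
$$

**Step 1: the trivial range.** Since $F\ge0$, every gap is at most $v^*$, and we may assume $v^*>0$. Set

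$$
\lambda=v^*/k\le\rho,\qquad m=\rho\mathbf r/\lambda\ge1,\qquad \epsilon=C'_\sigma\sqrt{(m+t)/n},
$$

with $C'_\sigma$ sufficiently large. Note that $\epsilon v^*\le C'_\sigma\mathcal E$. If $\epsilon>1/2$, then $v^*\le2C'_\sigma\mathcal E$ and all the claims hold. Assume from now on that $\epsilon\le1/2$.

**Step 2: relative concentration.** Multiply the samples of source $l$ by $(\Sigma^{(l)}+\lambda I)^{-1/2}$. This preserves Condition 1. The new second-moment matrix has norm at most $1$ and trace at most $m$. Applying (6) with $u=t+1$ gives

$$
-\epsilon(\Sigma^{(l)}+\lambda I)\preceq\widehat\Sigma^{(l)}-\Sigma^{(l)}\preceq\epsilon(\Sigma^{(l)}+\lambda I). \tag{7}
$$

The squared length of a sample has $\psi_1$-norm at most $\sigma^2\rho\mathbf r$. Since $t+1\le n$, Bernstein's inequality gives $\operatorname{Tr}\widehat\Sigma^{(l)}\le C_\sigma\rho\mathbf r$ except with probability $2e^{-t-1}$. Both statements hold for all sources with probability at least $1-4Le^{-t-1}\ge1-2Le^{-t}$.

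**Step 3: the relaxed output.** For $M\in\mathcal F^k$, (7) implies

$$
(1-\epsilon)F(M)-\epsilon v^*\le\widehat F(M)\le(1+\epsilon)F(M)+\epsilon v^*.
$$

Thus $|\widehat F-F|\le2\epsilon v^*$ on $\mathcal F^k$, and

$$
v^*-F(M)\le4\epsilon v^*+\max_{\mathcal F^k}\widehat F-\widehat F(M). \tag{8}
$$

We also have $\hat\rho\le2\rho$ and $\max\widehat F\le2v^*$. The function $x^2\log(1+y/(kx))$ increases in both $x$ and $y$. Taking $x=\hat\rho$ and $y=\hat\rho\hat{\mathbf r}$ shows that the bound in Theorem 1 is at most $C_\sigma\mathcal E$. Now (8) with $M=\widehat M_T$ gives the first claim.

**Step 4: the projected output.** By Theorem 2 and the choice of $\widehat P_T$,

$$
\widehat F(\widehat M_T)-\widehat F(\widehat P_T)\le\min\left\{\tau,\ 10\sqrt{\rho v^*\log(4L)/k}\right\}.
$$

Applying (8) with $M=\widehat P_T$ completes the proof of Theorem 3.

**Step 5: the eigengap.** Let $P^*$ be the top-$k$ eigenprojection of $\Sigma(\omega^*)$. The minimax theorem gives $v^*=\langle\Sigma(\omega^*),P^*\rangle$. Computing in an eigenbasis of $\Sigma(\omega^*)$,

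$$
v^*-F(\widehat M_T)\ge\langle\Sigma(\omega^*),P^*-\widehat M_T\rangle\ge\delta^*\big(k-\langle P^*,\widehat M_T\rangle\big).
$$

The positive part of $\widehat M_T-P''$ has trace $k-\langle P'',\widehat M_T\rangle\le k-\langle P^*,\widehat M_T\rangle$. Hence $\tau\le(\hat\rho/\delta^*)\{v^*-F(\widehat M_T)\}$, and Proposition 2 follows. ∎

### A.5 Proof of Theorem 4

Adding zero coordinates does not change $p^*$. Indeed, the compression of a rank-$k$ projection to the original coordinates is dominated by a rank-$k$ projection there. We may therefore work in dimension at most $2k$.

**Step 1: one random source.** Let $G$ be uniform on the unit Frobenius sphere of $\mathbb R^{2k\times r}$, and put $m=kr$. Fix $P\in\mathcal P^k$. Then $\beta=\langle GG^\top,P\rangle$ has the $\mathrm{Beta}(m/2,m/2)$ distribution.

After normalization, $PG$ and $(I-P)G$ are uniform on spheres of $k\times r$ matrices and are independent of $\beta$. A standard Gaussian $k\times r$ matrix has expected squared operator norm $O(k)$, so each normalized block has expected squared operator norm $O(1/r)$. Call $G$ *good* if $\|G\|^2\le C_0/r$. For a large absolute $C_0$, Markov's inequality shows that $G$ is good with probability at least $1/2$, conditionally on $\beta$.

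Put $\gamma=\frac18\min\{1,\sqrt{\log L/m}\}$. The density of $y=1-2\beta$ is proportional to $(1-y^2)^{m/2-1}$, and on $[0,1/2]$ it is at least $c\sqrt m\,e^{-my^2}$. Integrating over $[2\gamma,2\gamma+1/(4\sqrt m)]$ gives

$$
\mathbb P(G\text{ is good and }\beta\le\tfrac12-\gamma)\ge ce^{-8m\gamma^2}\ge cL^{-1/8}.
$$

**Step 2: all projections.** Draw $L$ independent copies of $G$. For a fixed $P$, none satisfies the last event with probability at most $\exp(-cL^{7/8})$. Since $1/\gamma\le8k$, the set $\mathcal P^k$ has a $\gamma/2$-net in operator norm of size at most $(33k)^{4k^2}$.

For $L\ge Ck^3$, a union bound over the net succeeds. Because $\operatorname{Tr}GG^\top=1$, there is a realization in which every $P$ has a good copy with $\langle GG^\top,P\rangle\le(1-\gamma)/2$.

Take as sources the matrices $rGG^\top/C_0$ for the good copies, repeating one to reach $L$ sources. Then $1/C_0\le\rho\le1$. The matrix $I/2$ has value $r/(2C_0)$, whereas $p^*\le(1-\gamma)r/(2C_0)$. This proves (a).

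**Step 3: arbitrary $k$.** The upper bound in (b) follows from Theorem 2 and $v^*\le k\rho$. For the lower bound, put $k'=\min\{k,\lceil\sqrt{\log L}\rceil\}$. When $L$ exceeds an absolute constant, (a) applies with rank $k'$ and $r=k'$. Replace each resulting source $S\preceq I$ by $S\oplus I_{k-k'}$. The relaxed value increases by at least $k-k'$.

Let $P$ be a rank-$k$ projection in $\mathbb R^{k+k'}$. The compression $N$ of $I-P$ to the first $2k'$ coordinates is dominated by a rank-$k'$ projection $N'$. Therefore

$$
\langle S\oplus I,I-P\rangle=\langle S,N\rangle+\operatorname{Tr}(N'-N)\ge\langle S,N'\rangle.
$$

Equivalently, $\langle S\oplus I,P\rangle\le\langle S,I-N'\rangle+k-k'$. The original value thus increases by at most $k-k'$, and the gap persists. ∎

### A.6 Proof of Theorem 5

We reduce from the following problem (Feige, 1998). The input is a 3-CNF formula in which each clause has three distinct variables and each variable occurs in exactly five clauses. For some absolute $\beta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\beta$ fraction of the clauses.

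Add unused variables, at most doubling their number, so that the number $k$ of variables is a power of two. Index the coordinates of $\mathbb R^{2k}$ by literals. Call each clause, and each pair of complementary literals, an *edge*. There are at most $3k$ edges, and each literal lies in at most six.

Suppose a set of $k+j$ literals meets every edge. It contains both literals of exactly $j$ variables, so it yields an assignment violating at most $5j$ clauses. For a no-instance, it follows that

$$
\text{every set meeting all edges has size at least }(1+\beta/6)k. \tag{9}
$$

Let $r$ be the largest power of two not exceeding $k^\alpha$. We may assume $r\ge2$. Put $s=\log_2(2r)\le r$.

**Step 1: test matrices.** We construct a family $\mathcal H$ of at most $(2r)^7$ rational $2r\times2r$ matrices, each of norm at most one, such that

$$
\max_{H\in\mathcal H}\langle H,\xi\rangle\ge\frac12\sqrt{\frac s{2r}}\,\|\xi\|_F\qquad\text{for every matrix }\xi. \tag{10}
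$$

Let

$$
X=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \Gamma_i=Z^{\otimes(i-1)}\otimes X\otimes I_2^{\otimes(s-i)}.
$$

The $\Gamma_i$ are symmetric anticommuting involutions, so $\|\sum_iu_i\Gamma_i\|=\|u\|_2$.

Let $\mathcal U$ be the intersection of the Euclidean unit ball with $\lceil2\sqrt s\rceil^{-1}\mathbb Z^s$. The corresponding integer vectors have $\ell_1$-norm at most $3s$, so $|\mathcal U|\le2^s\binom{4s}s\le2^{5s}$. Rounding coordinates toward zero shows that $\max_{u\in\mathcal U}\langle u,x\rangle\ge\|x\|_2/2$ for every $x$.

Let $\mathcal H$ consist of the matrices $(\sum_iu_i\Gamma_i)W$ with $u\in\mathcal U$ and $W\in\{I_2,X,Z,XZ\}^{\otimes s}$. The $(2r)^2$ matrices $W$ are orthogonal matrices, and they form an orthogonal basis of the matrix space. By Parseval's identity, the average over $W$ of $\sum_i\langle\Gamma_iW,\xi\rangle^2$ is $s\|\xi\|_F^2/(2r)$. This proves (10).

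**Step 2: the sources.** Partition the literals into $2k/r$ groups of size $r$, each closed under negation. Partition the edges into at most $4k/s$ batches of size at most $s$. Write $\Pi_S$ for the projection onto a set $S$ of coordinates. There are three kinds of sources.

1. For each group $g$, include $\Pi_g$.
2. For each union $S$ of two distinct groups and each $H\in\mathcal H$ placed on $S$, include
$$\tfrac12\Pi_S-\tfrac18\big(H+H^\top-2\operatorname{Diag}H\big),$$
where $\operatorname{Diag}H$ is the diagonal part of $H$.
3. For each subset $U$ of a batch, include
$$\frac1{12}\sum_{e\in U}\Pi_e+\frac{r/2-|U|/12}{k}\,I.$$

All these matrices lie between $0$ and $I$ and have trace at most $2r$. They number $k^{O(1)}$ and can be constructed in polynomial time.

The matrix $I/2$ has value at least $r/2$, and averaging the sources of the first kind gives $v^*\le r/2$. Hence $v^*=r/2$. A satisfying assignment gives a coordinate projection of value $r/2$, so $p^*=v^*$ for a yes-instance.

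Now take a no-instance. Suppose $F(P)\ge r/2-\gamma$ for some $P\in\mathcal P^k$, where $\gamma=c\sqrt{rs/k}$.

**Step 3: $P$ is nearly diagonal.** Let $x_g=\langle\Pi_g,P\rangle-r/2+\gamma$. These numbers are nonnegative by the sources of the first kind, and their average is $\gamma$. Fix $K\ge3$, and call $g$ *light* if $x_g\le K\gamma$. All but a $1/K$ fraction of the groups are light. In particular, at least two are.

Let $S=g\cup g'$ be a union of two light groups, and let $\xi_S$ be the off-diagonal part of $P_{SS}$. The sources of the second kind give

$$
\tfrac14\langle H,\xi_S\rangle\le\tfrac12(x_g+x_{g'})\le K\gamma\qquad(H\in\mathcal H).
$$

By (10), $\|\xi_S\|_F^2\le128K^2c^2r^2/k$. There are at most $2k^2/r^2$ such unions.

The squared off-diagonal entries in row $i$ sum to $P_{ii}(1-P_{ii})\le1/4$. The rows and columns outside the light groups therefore contribute at most $k/K$. Altogether,

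$$
\sum_iP_{ii}(1-P_{ii})=\sum_{i\ne j}P_{ij}^2\le\epsilon k,\qquad \epsilon=256K^2c^2+1/K.
$$

**Step 4: a small set meeting every edge.** Let $Y=\{i:P_{ii}\ge1/2\}$. Then $\sum_i|P_{ii}-\mathbf 1_Y(i)|\le2\epsilon k$, so $|Y|\le(1+2\epsilon)k$.

Let $R$ be the set of edges missed by $Y$. Since each literal lies in at most six edges, $\sum_{e\in R}\langle\Pi_e,P\rangle\le12\epsilon k$. Apply the source of the third kind to the intersection of $R$ with each batch, and sum:

$$
\sum_{e\in R}\big(1-\langle\Pi_e,P\rangle\big)\le12\gamma\cdot\frac{4k}s\le48ck.
$$

Thus $|R|\le(12\epsilon+48c)k$. Adding to $Y$ one literal from each missed edge gives a set that meets all edges and has size at most $(1+14\epsilon+48c)k$. Choosing $K$ large and then $c$ small contradicts (9).

Hence $p^*<v^*-\gamma$. Finally, $s\ge\alpha\log_2k$ and $L\le k^{O(1)}$ give $\gamma\ge c_\alpha\sqrt{\rho v^*\log L/k}$. ∎

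### A.7 Proof of Theorem 6

We give one family of instances for each term, with independent samples across sources.

**Step 1: an unknown subspace.** Let $m=\lceil2k\rho r/v\rceil$, so that $2k\le m\le3k\rho r/v$. Put $\delta=\min\{1,\frac14\sqrt{m/n}\}$, and draw a uniform rank-$k$ projection $Q$ in $\mathbb R^m$. Take centered Gaussian sources supported on $\mathbb R^m$ with

$$
\Sigma^{(1)}=\frac v{6k}(I_m+\delta Q),\qquad \Sigma^{(l)}=\frac v{3k}I_m\quad(l\ge2).
$$

These instances belong to the class. The first source is dominated by the others, so

$$
v^*-F(\widehat M)\ge\frac{v\delta}{6k}\big(k-\langle Q,\widehat M\rangle\big).
$$

Compare the joint law of $Q$ and the data with the null law obtained by setting $\delta=0$. Their Kullback–Leibler divergence is $\frac{nk}2\{\delta-\log(1+\delta)\}\le nk\delta^2/4$.

Under the null law, $Q$ and $\widehat M$ are independent. Apply Lemma 1 to the compression of $m\widehat M/8$ to $\mathbb R^m$. Since $-\log(1-x/4)\le x\log(4/3)$ on $[0,1]$,

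$$
\log\mathbb E_0e^{m\langle Q,\widehat M\rangle/8}\le\frac{k^2}2\log\frac43.
$$

The Donsker–Varadhan inequality now yields

$$
\mathbb E\langle Q,\widehat M\rangle\le\frac{4k^2\log(4/3)+2nk\delta^2}{m}\le\frac{3k}4.
$$

The risk is therefore at least $v\delta/24\ge c\min\{v,\sqrt{vk\rho r/n}\}$.

**Step 2: an unknown weak source.** Let $E_1,E_2$ be mutually orthogonal rank-$k$ projections. Divide the sources into two classes, each of size at least $m'=\lfloor L/2\rfloor$. A source in class $i$ generates $\sqrt{v/k}\,\xi Z$, where $Z\sim N(0,E_i)$ and $\xi\sim\mathrm{Bernoulli}(1/2)$ are independent. This is the null law.

Under an alternative, one source instead has $\xi\sim\mathrm{Bernoulli}((1-\delta)/2)$, where

$$
\delta^2=\min\{1/4,\ n^{-1}\log(1+m'/4)\}.
$$

These laws satisfy Condition 1 with $\sigma=4$. Their relaxed optimum is attained by a projection, obtained by rotating paired basis vectors of the two subspaces through a common angle.

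Put $\mu_i=\langle E_i,\widehat M\rangle/k$. Since $\mu_1+\mu_2\le1$, some class $i$ has $\mu_i\le1/2$ with null probability at least $1/2$. Choose the weak source uniformly from that class.

The resulting mixture has $\chi^2$-divergence at most $\{(1+\delta^2)^n-1\}/m'\le1/4$ from the null law. The total variation distance is thus at most $1/4$, and $\mu_i\le1/2$ has mixture probability at least $1/4$. On that event,

$$
v^*-F(\widehat M)\ge\frac v2\left(\frac{1-\delta}{2-\delta}-\frac{1-\delta}2\right)\ge\frac{v\delta}{12}.
$$

The risk is at least $v\delta/48\ge cv\min\{1,\sqrt{\log L/n}\}$. Taking the larger of the two lower bounds completes the proof. ∎
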